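\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\W}{\widetilde}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Syl}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sepl}{\operatorname{sep}_\lambda}

\begin{document}
\title{Saturation of eigenvector condition numbers in the perturbation of invariant subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much ill-conditioned eigenvectors can amplify the perturbation of an $r$-dimensional invariant subspace of an $n\times n$ matrix. Consider the block of $A+\Delta A$ on the perturbed subspace and the complementary block of $A$. Let $\kappa_-\le\kappa_+$ bound their eigenvector condition numbers, let $a$ bound their norms, and let $g>0$ be their distance from sharing an eigenvalue. With $m=\min\{r,n-r\}$ and $\tau=(a/g)^{1-1/m}$, we prove that in the spectral norm
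\[
\|\sin\Theta\|\le 30\,\min\{\kappa_-,\tau\}\,\min\{\kappa_+,\tau,\sqrt m\}\,\frac{\|\Delta A\|}{g}.
\]
This bound is attained up to an absolute constant for all values of the parameters with $m\ge\log\min\{\kappa_-,\tau\}$, and up to a factor $O(m^{3/2})$ for the remaining values. Thus each condition number matters only up to an explicit threshold. In particular, when one block is normal and the other is arbitrary, the Davis--Kahan bound loses a factor of order exactly $\min\{\sqrt m,a/g\}$ in the worst case. We also give a version for Schatten norms, which is tight in the same sense when $\kappa_-\le\tau$.

\medskip
\textbf{MSC Classification Codes.} 15A24, 47A15, 47A55, 65F35
\end{abstract}

\section{Introduction}
Let $\X_1$ be an invariant subspace of $A\in\CC^{n\times n}$, and let $\W\X_1$ be an invariant subspace of $\W A=A+\Delta A$ of the same dimension $r$. Let $\W Q$ and $Q_\perp$ hold orthonormal bases of $\W\X_1$ and $\X_1^\perp$. The distance between $\X_1$ and $\W\X_1$ is governed by the two blocks
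\begin{equation}\label{eq:blocks}
L_1=\W Q^*\W A\W Q,\qquad L_2=Q_\perp^*AQ_\perp .
\end{equation}
If both blocks are normal and their spectra are $\delta$ apart, then $\|\sin\Theta(\X_1,\W\X_1)\|$ is at most a constant times $\|\Delta A\|/\delta$. This is the theorem of Davis and Kahan \cite{DK}, as extended by Bhatia, Davis and McIntosh \cite{BDM}. If the blocks are diagonalized by matrices with condition numbers $\kappa_1$ and $\kappa_2$, a change of basis gives
\begin{equation}\label{eq:classical}
\|\sin\Theta(\X_1,\W\X_1)\|\le 3\kappa_1\kappa_2\frac{\|\Delta A\|}{\delta}.
\end{equation}
The same product appears when Stewart's separation \cite{St} is estimated from the eigenvalues \cite[Chapter V]{SS}. Our aim is to find the function that should replace it.

\subsection{Motivation}
Lyu and Wang \cite{LW} raised the problem of finding the tight relation between the $\sin\Theta$ distance and the condition numbers. They showed that \eqref{eq:classical} cannot be the answer, by proving a bound in which $\kappa_1$ does not appear:
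\begin{equation}\label{eq:LW}
\|\sin\Theta(\X_1,\W\X_1)\|\le\frac{\kappa_2\|\Delta A\|_F}{a_0}\Big(1+\frac{a_0}{\delta}\Big)^r .
\end{equation}
Here $a_0$ is comparable to $\|A\|+\|\Delta A\|$. The removal of $\kappa_1$ has two costs. The eigengap is raised to the power $r$, and the perturbation is measured in the Frobenius norm.

The first cost has a familiar cause. Eigenvalues of nonnormal matrices that are $\delta$ apart may collide under a perturbation much smaller than $\delta$. The size of the perturbation that is needed is the pseudospectral gap
\begin{equation}\label{eq:gap}
\sepl(L_1,L_2)=\min_{z\in\CC}\max\{\sigma_{\min}(zI-L_1),\ \sigma_{\min}(zI-L_2)\}.
\end{equation}
It was introduced by Varah \cite{Va}, and we use Demmel's version \cite{De83,De86}. It equals $\delta/2$ for normal blocks. It is $1$-Lipschitz in the blocks, and there are algorithms that compute it \cite{GO,Mi}. With this gap in place of $\delta$, we can ask how much the condition numbers add to the sensitivity that the eigenvalues already have.

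The second cost hides a real dependence on $\kappa_1$, as the next example shows.

\begin{example}\label{ex:shift}
Let $m\ge2$. Let $L_2$ be the unitary cyclic shift $e_j\mapsto e_{j+1}$ on $\CC^m$, and let
\[
L_1e_1=\sqrt m\,e_2,\qquad L_1e_j=e_{j+1}\quad(1<j<m),\qquad L_1e_m=0 .
\]
For $|z|\le1-1/m$ we have $\|(zI-L_2)^{-1}\|\le m$. For $|z|\ge 1-1/m$ we have $|z|^{-j}\le4$ for $j\le m$, and so $\|(zI-L_1)^{-1}\|_F\le6m$. Hence $\sepl(L_1,L_2)\ge1/(6m)$.

Perturb $\operatorname{diag}(L_1,L_2)$ by placing a matrix $E$ in its lower left block. The first invariant subspace becomes the graph of the solution $Y$ of $YL_1-L_2Y=E$. Diagonalizing $L_2$ shows that $\|Y\|_F\le6m\|E\|_F$, as the gap predicts. However, $Y=-\sum_{j\ge0}L_2^{-j-1}EL_1^j$, and the choice $E=\epsilon L_2$ gives
\[
\|Ye_1\|=\big(1+(m-1)\sqrt m\big)\|E\| .
\]
So in the spectral norm one ill-conditioned block can cost an unbounded factor, even though the other block is normal.
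\end{example}

There are also bounds that contain no condition number. They come from Rosenblum's contour integral for the Sylvester equation \cite{Ro}, and they have the form $\ell\,\|\Delta A\|/\sepl^2$, where $\ell$ is the length of a curve between the two pseudospectra. For this approach and its refinements see \cite{De83,De86,Be,KK,Ne}. Counting intersections with lines bounds $\ell$ by a multiple of the norm times the dimension. These bounds leave open which dependence on the dimension is needed, and what happens between the well-conditioned case and the general one.

\subsection{Contribution}
Let $g$ be the gap \eqref{eq:gap}, let $a$ bound the norms of the blocks, and put $m=\min\{r,n-r\}$ and $\tau=(a/g)^{1-1/m}$. Write $\kappa_-$ and $\kappa_+$ for the smaller and the larger of $\kappa_1,\kappa_2$. We show that the factor multiplying $\|\Delta A\|/g$ is at most a constant times
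\begin{equation}\label{eq:law}
\min\{\kappa_-,\tau\}\cdot\min\{\kappa_+,\tau,\sqrt m\}.
\end{equation}
We then show that \eqref{eq:law} is attained up to an absolute constant, jointly in all the parameters, provided that $m\ge\log\min\{\kappa_-,\tau\}$. For smaller $m$ it is attained up to a factor $O(m^{3/2})$, which is then polylogarithmic in $a/g$. Three consequences describe the result.

\begin{itemize}
\item While $\kappa_1,\kappa_2\le\min\{\sqrt m,\tau\}$, the whole product $\kappa_1\kappa_2$ is necessary. This holds although the gap $g$ already accounts for the sensitivity of the eigenvalues.
\item If one block is normal and nothing is assumed about the other, the worst factor is of order $\min\{\sqrt m,a/g\}$. This is the precise price of removing one condition number in the spectral norm.
\item If nothing is assumed about either block, the bound is $O(\sqrt m\,a\|\Delta A\|/g^2)$. The factor $\sqrt m$ replaces the linear factor in the contour estimate, and it is optimal for $\log(a/g)\le m\le(a/g)^2$.
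\end{itemize}

Most of the work is in the lower bound. Its eigenvalues fill two interlaced square grids, and its nonnormality comes from an inner product in which slowly varying functions on the grid are short. In the upper bound, the factor $\sqrt m$ in the third item comes from an energy estimate for the logarithm of the resolvent norm. That step adapts Littlewood's Cauchy--Schwarz argument for polynomials \cite{Li}.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:main} states the results and proves first the tightness and then the bound. One elementary lemma is proved in the appendix.

\section{Notation \& Assumptions}\label{sec:notation}
We write $\|\cdot\|_p$ for the Schatten $p$-norm, $1\le p\le\infty$. Thus $\|\cdot\|=\|\cdot\|_\infty$ is the spectral norm and $\|\cdot\|_F=\|\cdot\|_2$. For a square matrix $L$, let $S(L)$ be its spectrum, and let $\kappa(L)$ be the infimum of $\|X\|\|X^{-1}\|$ over all $X$ that diagonalize $L$. The columns of $X$ may be scaled freely, and $\kappa(L)=\infty$ if $L$ is defective. The notation $x\lesssim y$ means that $x\le Cy$ with an absolute constant $C$. Logarithms are natural.

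Let $1\le r<n$, and let $L_1,L_2$ be the blocks \eqref{eq:blocks}. We fix $0<g\le a$ and $\kappa_1,\kappa_2\in[1,\infty]$.

\medskip
\textbf{Assumption 1 [Norm and gap]:} $\|L_1\|,\|L_2\|\le a$ and $\sepl(L_1,L_2)\ge g$.

\textbf{Assumption 2 [Conditioning]:} $\kappa(L_1)\le\kappa_1$ and $\kappa(L_2)\le\kappa_2$.
\medskip

One can always take $a=\|A\|+\|\Delta A\|$. As in \cite{DK,LW}, the gap compares the perturbed block with the unperturbed complementary block. For $\kappa_1$ one may take the condition number of a matrix of right eigenvectors of $\W A$ that forms a basis of $\W\X_1$. For $\kappa_2$ one may take that of a matrix of left eigenvectors of $A$ that forms a basis of $\X_1^\perp$. These are the matrices $\W X_1$ and $V_2$ of \cite{LW}. Infinite values are allowed, so diagonalizability is not assumed.

Throughout, $\kappa_-=\min\{\kappa_1,\kappa_2\}$, $\kappa_+=\max\{\kappa_1,\kappa_2\}$, and
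\[
m=\min\{r,n-r\},\qquad \tau=(a/g)^{1-1/m},\qquad k=\min\{\tau,\sqrt m\},\qquad \theta=|1-2/p| .
\]
We will use the implication
\begin{equation}\label{eq:tau}
\tau<\sqrt m\quad\Longrightarrow\quad a/g\le\sqrt2\,\tau .
\end{equation}
Indeed, in this case $m\ge2$ and $a/g=\tau\cdot\tau^{1/(m-1)}\le\tau\, m^{1/(2m-2)}\le\sqrt2\,\tau$. In particular, $k$ is within a factor $\sqrt2$ of $\min\{a/g,\sqrt m\}$.

The nonzero singular values of $Y=Q_\perp^*\W Q$ are the nonzero sines of the principal angles between $\X_1$ and $\W\X_1$. From $\W A\W Q=\W QL_1$ and $Q_\perp^*A=L_2Q_\perp^*$ we get
\begin{equation}\label{eq:sylv}
\Syl(Y):=YL_1-L_2Y=Q_\perp^*\,\Delta A\,\W Q .
\end{equation}
We write $\|\Syl^{-1}\|_{p\to p}$ for the norm of the inverse of this Sylvester operator with respect to $\|\cdot\|_p$. It is the reciprocal of Stewart's separation.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:upper}
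Under Assumptions 1 and 2, for $1\le p\le\infty$,
\begin{equation}\label{eq:main}
\|\sin\Theta(\X_1,\W\X_1)\|_p\le30\,F_p\,\frac{\|\Delta A\|_p}{g},\qquad
F_p=\min\big\{\kappa_-\min\{\kappa_+,k\}^{\theta},\ \tau k\big\}.
\end{equation}
In the spectral norm, $F_\infty=\min\{\kappa_-,\tau\}\,\min\{\kappa_+,\tau,\sqrt m\}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n,r,a,g,\kappa_1,\kappa_2$ be any parameters as in Section \ref{sec:notation}. Suppose that $p\in\{1,\infty\}$, or that $1<p<\infty$ and $\kappa_-\le\tau$. Then there are a matrix $A$, arbitrarily small perturbations $\Delta A\ne0$, and invariant subspaces satisfying Assumptions 1 and 2, for which
\[
\|\sin\Theta(\X_1,\W\X_1)\|_p\ge c\,\omega\,F_p\,\frac{\|\Delta A\|_p}{g},\qquad
\omega=\begin{cases}1&\text{if } m\ge\log\min\{\kappa_-,\tau\},\\ m^{-3/2}&\text{otherwise.}\end{cases}
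\]
\end{theorem}

\begin{remark}
The larger condition number enters \eqref{eq:main} with the exponent $\theta=|1-2/p|$. Taking $\kappa_-=1$ in the two theorems shows that the Frobenius norm is the only Schatten norm in which it can be removed at no cost.
\end{remark}

\begin{remark}
The proof shows that $\|\Syl^{-1}\|_{p\to p}\le30F_p/g$ for every pair of matrices that satisfies the two assumptions. This applies in particular to the two blocks of the unperturbed matrix. The resulting lower bound on the separation can be inserted in Stewart's theorem \cite{St} when only information about $A$ is available.
\end{remark}

\subsection{Tightness of the bound \eqref{eq:main}}
It is enough to construct pairs of blocks for which $\Syl^{-1}$ is large.

\begin{lemma}\label{lem:reduce}
Let $L_1,L_2$ be square matrices of orders at most $r$ and $n-r$ that satisfy the inequalities in Assumptions 1 and 2. Then there are a matrix $A\in\CC^{n\times n}$, arbitrarily small $\Delta A\ne0$, and $r$-dimensional invariant subspaces satisfying both assumptions, such that
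$\|\sin\Theta\|_p\ge\frac12\|\Syl^{-1}\|_{p\to p}\|\Delta A\|_p$.
\end{lemma}

\begin{proof}
Replacing $L_i$ by $L_i\oplus\lambda I$ with $\lambda\in S(L_i)$ changes neither its norm nor $\sigma_{\min}(zI-L_i)$. It does not increase $\kappa(L_i)$, and it does not decrease $\|\Syl^{-1}\|_{p\to p}$. So we may assume that the orders are $r$ and $n-r$.

Choose $Y\ne0$ with $\|Y\|_p=\|\Syl^{-1}\|_{p\to p}\|\Syl(Y)\|_p$. Let $A=\operatorname{diag}(L_1,L_2)$ and $\X_1=\CC^r\oplus0$. For small $\epsilon>0$ put
\[
\W Q=\begin{bmatrix}(I-\epsilon^2Y^*Y)^{1/2}\\ \epsilon Y\end{bmatrix},\qquad \Delta A=(\W QL_1-A\W Q)\W Q^* .
\]
Then $\W Q^*\W Q=I$ and $(A+\Delta A)\W Q=\W QL_1$, so the blocks \eqref{eq:blocks} are exactly $L_1$ and $L_2$. Finally, $\|\sin\Theta\|_p=\epsilon\|Y\|_p$ and $\|\Delta A\|_p=\epsilon\|\Syl(Y)\|_p+O(\epsilon^2)$.
\end{proof}

Passing from $(L_1,L_2)$ to $(L_2^T,L_1^T)$ preserves the gap and $\|\Syl^{-1}\|_{p\to p}$. It therefore does not matter which block has the smaller condition number.

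We describe both constructions below through operators $M_1,M_2$ on finite-dimensional Hilbert spaces $H_1,H_2$. In orthonormal bases, $L_1$ is the matrix of $M_1$, and $L_2$ is the transpose of the matrix of $M_2$. A matrix $Y$ corresponds to the bilinear form $y(f,h)=h^TYf$ on $H_1\times H_2$, whose norm is $\|Y\|$. The matrix $\Syl(Y)$ corresponds to the form
\begin{equation}\label{eq:form}
y(M_1f,h)-y(f,M_2h).
\end{equation}

\subsubsection*{Both condition numbers are needed up to their thresholds}

\begin{proposition}\label{prop:grid}
For every $\Gamma\ge1$ there are a constant $C_0\ge1$ and a power of two $N_0$ such that the following holds. Let $N\ge N_0$ be a power of two, let $1\le K\le N\Gamma^{4N^2}$, and put $K'=\max\{K,N\}$. Then there are matrices $L_1,L_2$ of order $N^2$ with
\[
\sepl(L_1,L_2)\ge1,\qquad \|L_1\|,\|L_2\|\le C_0K',\qquad \kappa(L_1)\le C_0K',\qquad\kappa(L_2)\le C_0K,
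\]
and $\|\Syl^{-1}\|_{p\to p}\ge KN^{1-2/p}/C_0$ for $2\le p\le\infty$. If $K=1$, then $L_2$ is normal.
\end{proposition}

Let $N=2^J\ge2$, and consider the grid
\[
\Lambda=\{x+\mathrm{i}y:\ x,y\in\{0,\dots,N-1\}\}.
\]
For a function $f$ on $\Lambda$, write $|f|_q$ for its $\ell^q$ norm. For $0\le j\le J$, the grid splits into dyadic squares of $2^j\times2^j$ points. Let $E_j$ be the orthogonal projection of $\ell^2(\Lambda)$ that averages over each of these squares. We call the $2\times2$ squares \emph{cells}, and we put $W=I-E_1$. Define a dyadic Sobolev norm by
\[
|f|_\circ^2=\min\Big\{\sum_{j=0}^J2^{-j}|f_j|_2^2:\ f=\sum_{j=0}^Jf_j,\ \ E_jf_j=f_j\Big\}.
\]
For $z\notin\Lambda$ let $\phi_z(\lambda)=1/(z-\lambda)$. The $\ell^2$ norm of $\phi_z$ can be of order $\sqrt{\log N}$, and the purpose of $|\cdot|_\circ$ is to avoid this logarithm.

\begin{lemma}\label{lem:dyadic}
For every $f$ we have $|f|_2\le\sqrt{2N}\,|f|_\circ$ and $|f|_6\lesssim|f|_\circ$. If $\operatorname{dist}(z,\Lambda)\ge1/4$, then
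\[
|\phi_z|_3+|\phi_z|_\circ+|W\phi_z|_2\lesssim1 .
\]
\end{lemma}

The proof is in the appendix. Now let $\rho\ge4$ and $R=2\rho N$, so that $|\lambda/R|\le1/\rho$ on $\Lambda$. For $\alpha>0$ put $\beta=\min\{1,\alpha\}$. Let $H(\alpha)$ be the space of functions on $\Lambda$ in which $\|f\|_{H(\alpha)}^2$ is the minimum of
\begin{equation}\label{eq:cost}
|\xi|_2^2+\sum_{l\ge0}\big(|v_l|_\circ^2+|c_l|^2\big)
\end{equation}
over all functions $\xi,v_l$ on $\Lambda$ and all scalars $c_l$ such that
\begin{equation}\label{eq:rep}
f(\lambda)=\xi(\lambda)+\sum_{l\ge0}(\lambda/R)^l\big(\beta v_l(\lambda)+\alpha c_l\big).
\end{equation}
This is a quotient of a Hilbert space, hence a Hilbert space. The sum over $l$ is Rota's device \cite{Rota} for making an operator bounded by changing the norm. The constant function satisfies
\begin{equation}\label{eq:one}
\|\one\|_{H(\alpha)}\le1/\alpha .
\end{equation}

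For an integer $d\ge1$, let $\Pi$ be the orthogonal projection of $\ell^2(\Lambda)$ onto the span of the functions $W(\lambda^l)$, $0\le l<d$. Then $W\Pi=\Pi W=\Pi$. Put
\[
D=(I-\Pi)W=W-\Pi .
\]

\begin{lemma}\label{lem:space}
Let $M$ be multiplication by $\lambda$ on $H(\alpha)$. With implied constants independent of $N,\alpha,\rho$ and $d$:
\begin{itemize}
\item[(i)] $\|M\|\le R$ and $\kappa(M)\lesssim1+\alpha N$;
\item[(ii)] $\|(zI-M)^{-1}\|\lesssim\max\{1,\alpha\}$ whenever $\operatorname{dist}(z,\Lambda)\ge1/4$;
\item[(iii)] $|Df|_2\lesssim\|f\|_{H(\alpha)}$ for all $f$, provided that $\rho^d\ge\alpha N$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $f$ with a representation \eqref{eq:rep} whose cost \eqref{eq:cost} is at most $1$.

(i) Multiplication by $\lambda/R$ shifts the sequences $(v_l)$ and $(c_l)$ and does not increase $|\xi|_2$. Hence $\|M\|\le R$. By Lemma \ref{lem:dyadic},
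\[
|f|_2\le1+\sum_{l\ge0}\rho^{-l}\big(\beta\sqrt{2N}+\alpha N\big)\lesssim1+\alpha N .
\]
Also $\|\cdot\|_{H(\alpha)}\le|\cdot|_2$. Since $M$ is diagonal on $\ell^2(\Lambda)$, this bounds $\kappa(M)$.

(ii) The resolvent is multiplication by $\phi_z$. Write $f=f_0+\alpha\psi$ with $\psi(\zeta)=\sum_lc_l(\zeta/R)^l$. Lemma \ref{lem:dyadic} gives $|f_0|_6\lesssim1$. By H\"older's inequality,
\[
\|\phi_zf_0\|_{H(\alpha)}\le|\phi_zf_0|_2\le|\phi_z|_3|f_0|_6\lesssim1 .
\]
On the disk $|\zeta|\le R/2$ we have $|\psi|\le2$ and $|\psi'|\le4/R$. If $|z|>R/2$, then $|\phi_z|\le1/(2N)$ on $\Lambda$, and so $|\alpha\phi_z\psi|_2\le\alpha$. If $|z|\le R/2$, write
\[
\alpha\phi_z\psi=\alpha\psi(z)\phi_z+\alpha\phi_z\,(\psi-\psi(z)).
\]
The first term has $H(\alpha)$ norm at most $2(\alpha/\beta)|\phi_z|_\circ\lesssim\max\{1,\alpha\}$. The second is bounded pointwise by $4\alpha/R$, so its $\ell^2$ norm is at most $\alpha$.

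(iii) We treat the three kinds of terms in \eqref{eq:rep} in turn. First, $|D\xi|_2\le1$.

Next, by the definition of $|\cdot|_\circ$, we can write $v_l=v_l'+v_l''$, where $|v_l'|_2\le1$, $|v_l''|_2\le\sqrt{2N}$, and $v_l''$ is constant on cells. On a cell, $(\lambda/R)^l$ varies by at most $\sqrt2\,l\rho^{1-l}/R$. Therefore
\[
\big|W\big((\lambda/R)^lv_l\big)\big|_2\le\rho^{-l}+2\sqrt N\,l\rho^{1-l}/R\le\rho^{-l}+l\rho^{1-l}.
\]
The sum of these bounds over $l$ is bounded uniformly for $\rho\ge4$.

Finally, $D$ annihilates $\lambda^l$ for $l<d$. So $|D(\alpha\psi)|_2\le\alpha N\sum_{l\ge d}\rho^{-l}\le2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
Define matrices indexed by $\Lambda\times\Lambda$ by
\[
B=D^TD,\qquad G_{\mu\lambda}=\frac1{\lambda-\mu-1/2}.
\]

\emph{Step 1: the choice of $d$.} We show that, for a suitable $d$,
\begin{equation}\label{eq:sum}
\Big|\sum_{\mu,\lambda}B_{\mu\lambda}G_{\mu\lambda}\Big|\ge N^2/2 .
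\end{equation}
Consider first the sum with $W$ in place of $B$. We have $W_{\mu\lambda}=\delta_{\mu\lambda}-1/4$ if $\mu$ and $\lambda$ lie in the same cell, and $W_{\mu\lambda}=0$ otherwise. So each cell contributes $\frac14\sum_{\mu\ne\lambda}(G_{\lambda\lambda}-G_{\mu\lambda})$, where the sum has twelve terms. Now $G_{\lambda\lambda}=-2$, while $\operatorname{Re}G_{\mu\lambda}\ge-2/3$ for $\mu\ne\lambda$. Each of the $N^2/4$ cells thus contributes a number with real part at most $-4$, and
\[
\Big|\sum_{\mu,\lambda} W_{\mu\lambda}G_{\mu\lambda}\Big|\ge N^2 .
\]
The difference $Z=B-W=\Pi^T\Pi-\Pi-\Pi^T$ satisfies $\|Z\|_F\le3\sqrt d$. It also satisfies $ZW=Z$, because $W$ is real and symmetric. Row $\mu$ of $G$ is $-\phi_{\mu+1/2}$, so Lemma \ref{lem:dyadic} gives $\|GW\|_F\lesssim N$. Hence
\[
\Big|\sum_{\mu,\lambda} Z_{\mu\lambda}G_{\mu\lambda}\Big|=\big|\operatorname{tr}\big(Z(GW)^T\big)\big|\lesssim N\sqrt d .
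\]
So \eqref{eq:sum} holds with $d=\lfloor c_*N^2\rfloor$, where $c_*\in(0,1)$ is a small absolute constant. Choose $N_0$ with $c_*N_0^2\ge2$, so that $d\ge c_*N^2/2$.

\emph{Step 2: the operators.} Set $\rho=(2\Gamma^4)^{2/c_*}\ge4$. Then $\rho^d\ge2^{N^2}\Gamma^{4N^2}\ge K'$. Let
\[
\alpha_1=K'/N,\qquad\alpha_2=K/N,\qquad H_i=H(\alpha_i).
\]
If $K=1$, take $H_2=\ell^2(\Lambda)$ instead. For this space \eqref{eq:one} and the conclusions of Lemma \ref{lem:space} are immediate with $\alpha=1/N$.

Let $M_1$ be multiplication by $\lambda$ on $H_1$, and let $M_2$ be multiplication by $\lambda+1/2$ on $H_2$. By Lemma \ref{lem:space}(i), both have norm at most $R+1$, and $\kappa(M_1)\lesssim K'$, $\kappa(M_2)\lesssim K$. If $K=1$, then $M_2$ is normal.

Every $z\in\CC$ is at distance at least $1/4$ from $\Lambda$ or from $\Lambda+1/2$. Since $\alpha_1\ge\max\{1,\alpha_2\}$, Lemma \ref{lem:space}(ii) shows that the gap is at least $1/(C\alpha_1)$, with an absolute constant $C$.

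\emph{Step 3: the Sylvester equation.} Define
\[
y(f,h)=\sum_{\mu,\lambda}B_{\mu\lambda}G_{\mu\lambda}f(\lambda)h(\mu).
\]
The form \eqref{eq:form} equals $\sum B_{\mu\lambda}f(\lambda)h(\mu)=(Dh)^T(Df)$. By Lemma \ref{lem:space}(iii), $\|\Syl(Y)\|\lesssim1$, and therefore $\|\Syl(Y)\|_p\lesssim N^{2/p}$. On the other hand, \eqref{eq:one} and \eqref{eq:sum} give
\[
\|Y\|_p\ge\|Y\|\ge\alpha_1\alpha_2\,|y(\one,\one)|\ge\alpha_1\alpha_2N^2/2=\alpha_1KN/2 .
\]
Now multiply both operators by $C\alpha_1$. The gap becomes at least $1$, the norms become $O(\rho K')$, and the condition numbers do not change. The norm of $\Syl^{-1}$ is divided by $C\alpha_1$, so $\|\Syl^{-1}\|_{p\to p}\gtrsim KN^{1-2/p}$. Since $\rho$ depends only on $\Gamma$, the proposition follows.
\end{proof}

\subsubsection*{The exponent in $\tau$ is tight}
The grid covers condition numbers up to an exponential in the dimension. Beyond that range we use two companion matrices.

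\begin{proposition}\label{prop:comp}
There is an absolute constant $C_1\ge1$ such that, for all $m\ge2$ and $w\ge4$, there are matrices $L_1,L_2$ of order $m$ with
\[
\sepl(L_1,L_2)\ge1,\qquad\|L_i\|\le C_1w^m,\qquad\kappa(L_i)\le C_1mw^{m-1}\qquad(i=1,2),
\]
and $\|\Syl^{-1}\|_{p\to p}\ge w^{m-1}/C_1$ for $1\le p\le\infty$.
\end{proposition}

\begin{proof}
Give polynomials the norm $\|\sum f_j\zeta^j\|^2=\sum|f_j|^2w^{2j}$, and let $H_1=H_2$ consist of those of degree less than $m$. Let $M_i$ be multiplication by $\zeta$ modulo $q_i$, where
\[
q_1(\zeta)=\zeta^m-1,\qquad q_2(\zeta)=\zeta^m-1+\zeta/2 .
\]
Each $M_i$ is a shift of norm $w$ plus a rank-one operator of norm at most $1$. So $\|M_i\|\le2w$.

\emph{Condition numbers.} A root $\mu$ of $q_i$ has $|\mu|<4/3$. Hence $1/3\le|\mu|^j\le5/3$ for $0\le j\le m$, and $|q_i'(\mu)|\ge m/3-1/2\ge m/12$. The Vandermonde matrix of the roots therefore has entries $O(1)$. The entries of its inverse are the coefficients of the polynomials $q_i(\zeta)/((\zeta-\mu)q_i'(\mu))$, and they are $O(1/m)$. So its condition number is $O(m)$. It diagonalizes $M_i$ in the monomial basis, and the weights contribute a factor $w^{m-1}$.

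\emph{Gap.} Let $|z|\le w/2$, and put $f^{[z]}(\zeta)=(f(\zeta)-f(z))/(\zeta-z)$. Summing geometric series gives $|f(z)|\le2\|f\|$ and $\|f^{[z]}\|\le2\|f\|/w$. Also $\|q_i\|\le2w^m$. The identity
\[
(zI-M_i)^{-1}f=\frac{f(z)}{q_i(z)}\,q_i^{[z]}-f^{[z]}
\]
now yields $\|(zI-M_i)^{-1}\|\le8w^{m-1}/|q_i(z)|+1$. Moreover,
\[
\max\{|q_1(z)|,|q_2(z)|\}\ge\max\{|z|/4,\ 1-|z|^m\}\ge1/8 .
\]
So one of the two resolvents has norm at most $65w^{m-1}$. On the circle $|z|=w/2$ we have $|q_1|\ge3$, so the resolvent of $M_1$ obeys this bound there. By the maximum principle it does so outside the circle too. Thus the gap is at least $1/(65w^{m-1})$.

\emph{The Sylvester equation.} Let
\[
y(f,h)=\sum_{\lambda^m=1}\frac{f(\lambda)h(\lambda)}{q_1'(\lambda)q_2(\lambda)} .
\]
At a root $\lambda$ of $q_1$ we have $(M_1f)(\lambda)=\lambda f(\lambda)$ and $(M_2h)(\lambda)=\lambda h(\lambda)-h_{m-1}q_2(\lambda)$. So the form \eqref{eq:form} equals $h_{m-1}\sum f(\lambda)/q_1'(\lambda)=f_{m-1}h_{m-1}$. It has rank one and norm $w^{2-2m}$. Since $y(\one,\one)=2$ and $\|\one\|=1$, we get $\|\Syl^{-1}\|_{p\to p}\ge2w^{2m-2}$. It remains to multiply both operators by $65w^{m-1}$.
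\end{proof}

\subsubsection*{Covering all values of the parameters}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $u=\min\{\kappa_-,\tau\}$ and $v=\min\{\kappa_+,k\}$. If $\kappa_-\le\tau$, then $\kappa_-v^\theta\le\tau k$, and so $F_p=uv^\theta$. If $\kappa_->\tau$ and $\theta=1$, then $v=k$ and $F_p=\tau k=uv$. Thus $F_p=uv^\theta$ in every case covered by the theorem.

The adjoint of $\Syl$ is the Sylvester operator of $(L_1^*,L_2^*)$, and this pair has the same norms, gap and condition numbers. By duality we may assume $p\ge2$. By Lemma \ref{lem:reduce}, it suffices to find an admissible pair of order at most $m$ with $\|\Syl^{-1}\|_{p\to p}\gtrsim\omega uv^\theta/g$. Set $\Gamma=4C_1$, and take the corresponding $C_0$ and $N_0$ from Proposition \ref{prop:grid}. All of these are absolute constants. Put
\[
x=\min\big\{\sqrt m,\ \min\{\kappa_+,\tau\}/C_0\big\},
\]
and note that $x\ge v/C_0$.

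\emph{Case 1: $u>\Gamma^m$.} Then $\tau>1$, so $m\ge2$, and $\omega=m^{-3/2}$. Define $w$ by $w^{m-1}=u/(C_1m)$. Then $w\ge4$. Multiply the pair of Proposition \ref{prop:comp} by $g$. Its condition numbers are at most $u\le\kappa_-$. Its norms are at most $gC_1(\tau/C_1)^{m/(m-1)}\le a$. Since $v\le\sqrt m$,
\[
\|\Syl^{-1}\|_{p\to p}\gtrsim\frac{u}{mg}\ge m^{-3/2}\,\frac{uv^\theta}{g}.
\]

\emph{Case 2: $u\le\Gamma^m$ and $x<N_0$.} Then $v<C_0N_0$. Either $u\le v$, or $v=\sqrt m$ and $u\le\Gamma^{v^2}$. In both situations $uv\lesssim1$. The scalars $L_1=g$ and $L_2=-g$ are admissible and give $\|\Syl^{-1}\|_{p\to p}=1/(2g)$.

\emph{Case 3: $u\le\Gamma^m$ and $x\ge N_0$.} Let $N$ be the largest power of two not exceeding $x$, so that $N^2\le m$. Let $K=\max\{1,u/C_0\}$. If $x=\sqrt m$, then $K\le\Gamma^m\le\Gamma^{4N^2}$. Otherwise $K\le x<2N$. So Proposition \ref{prop:grid} applies, and we multiply its pair by $g$.

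We have $C_0K'\le\min\{\kappa_+,\tau\}$. Hence $\kappa(L_1)\le\kappa_+$, and both norms are at most $g\tau\le a$. Either $L_2$ is normal, or $\kappa(L_2)\le C_0K=u\le\kappa_-$. Finally,
\[
\|\Syl^{-1}\|_{p\to p}\ge\frac{KN^\theta}{C_0\,g}\ge\frac{uv^\theta}{2C_0^3\,g}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Write $\sigma_i(z)=\sigma_{\min}(zI-L_i)$. These functions are $1$-Lipschitz, and $\max\{\sigma_1,\sigma_2\}\ge g$ everywhere. We prove the two bounds in $F_p$ separately. The first one combines standard arguments.

\begin{lemma}\label{lem:onesided}
If $\kappa_-<\infty$, then $\|\Syl^{-1}\|_{p\to p}\le15\,\kappa_-\min\{\kappa_+,k\}^\theta/g$.
\end{lemma}

\begin{proof}
By symmetry we may assume $\kappa_-=\kappa_1$. Let $L_1=XTX^{-1}$ with $T=\operatorname{diag}(\lambda_j)$. Multiplying $\Syl(Y)=E$ on the right by $X$ gives
\[
Y'T-L_2Y'=E',\qquad Y'=YX,\quad E'=EX .
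\]
Passing back from $(Y',E')$ to $(Y,E)$ costs a factor $\kappa_-$.

Column $j$ of $Y'$ is $(\lambda_jI-L_2)^{-1}$ times column $j$ of $E'$, and $\sigma_2(\lambda_j)\ge g$. Hence $\|Y'\|_F\le\|E'\|_F/g$. This proves the lemma for $p=2$. Since $E'$ has rank at most $m$, it also gives $\|Y'\|\le\sqrt m\,\|E'\|/g$.

Next choose a maximal subset of $S(L_1)$ with pairwise distances greater than $g/2$. By comparing areas, it has at most $(1+4a/g)^2\le25(a/g)^2$ points. Assign each column to a point $\mu$ of this subset with $|\lambda_j-\mu|\le g/2$. The columns assigned to $\mu$ satisfy
\[
(\mu I-L_2)Y'_\mu=E'_\mu-Y'_\mu(T_\mu-\mu I),
\]
so $\|Y'_\mu\|\le2\|E'\|/g$. Since $\|Y'\|^2\le\sum_\mu\|Y'_\mu\|^2$, we get $\|Y'\|\le10(a/g)\|E'\|/g$.

Finally, for normal matrices whose spectra are $\delta$ apart, the inverse of the Sylvester operator has norm at most $3/\delta$ in the spectral norm \cite{BDM,BDK}. Here $\delta\ge2g$, as one sees by evaluating \eqref{eq:gap} midway between two eigenvalues. Diagonalizing both blocks gives the bound $3\kappa_-\kappa_+/(2g)$.

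Combining these three estimates with \eqref{eq:tau}, we obtain
\[
\|\Syl^{-1}\|_{\infty\to\infty}\le\frac{\kappa_-}{g}\min\Big\{\frac32\kappa_+,\ \sqrt m,\ \frac{10a}{g}\Big\}\le\frac{15\,\kappa_-\min\{\kappa_+,k\}}{g}.
\]
The case $p=1$ follows by duality, applied to $(L_1^*,L_2^*)$. The other cases follow from the Riesz--Thorin theorem for Schatten norms \cite[Chapter 2]{Si}, by interpolating with $p=2$.
\end{proof}

For the second bound we use the cutoff function
\[
\chi(z)=\min\big\{1,\ \max\{0,\ \log(g/\sigma_1(z))\}\big\}.
\]
It equals $1$ near $S(L_1)$, and it is Lipschitz with $|\nabla\chi|\le e/g$. Its support lies in the set $\{\sigma_1\le g\}\subset\{|z|\le2a\}$. By continuity, $\sigma_2\ge g$ on its support. All integrals below are taken with respect to area.

\begin{lemma}\label{lem:energy}
If $L_1$ has order $m$, then $\displaystyle\int_\CC|\nabla\chi|\le3\sqrt2\,\pi\sqrt m\,g\tau$.
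\end{lemma}

\begin{proof}
Let
\[
U(z)=\log\|(zI-L_1)^{-1}\|=\log\|\operatorname{adj}(zI-L_1)\|-\log|\det(zI-L_1)| .
\]
The first term on the right is subharmonic. So $\Delta U\ge-2\pi\sum_j\delta_{\lambda_j}$ as distributions, where $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $L_1$.

Let $\chi_\epsilon$ be the convolution of $\chi$ with a nonnegative mollifier of small radius $\epsilon$. Then $\chi_\epsilon\ge0$, and $\chi_\epsilon=1$ on a fixed neighborhood of $S(L_1)$. Since $U$ is locally Lipschitz off $S(L_1)$, integration by parts gives
\[
\int\nabla U\cdot\nabla\chi_\epsilon=-\int U\,\Delta\chi_\epsilon\le2\pi m .
\]
Almost everywhere, $\nabla\chi$ equals $\nabla U$ on $\{g/e<\sigma_1<g\}$ and vanishes elsewhere. Letting $\epsilon\to0$, we get
\[
\int|\nabla\chi|^2\le2\pi m .
\]

On the support of $\chi$ we have $|\det(zI-L_1)|\le g(3a)^{m-1}\le(3g\tau)^m$. P\'olya's area theorem states that, for a monic polynomial $q$ of degree $m$, the set $\{|q|\le\eta^m\}$ has area at most $\pi\eta^2$; see \cite[Chapter 5]{Ra}. So the support of $\chi$ has area at most $9\pi g^2\tau^2$. The Cauchy--Schwarz inequality completes the proof.
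\end{proof}

\begin{lemma}\label{lem:free}
$\|\Syl^{-1}\|_{p\to p}\le30\,\tau k/g$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $L_1$ has order $m$. We use the area form of Rosenblum's integral. Given $E$, put
\[
Y=-\frac1\pi\int_\CC\bar\partial\chi(z)\,(zI-L_2)^{-1}E\,(zI-L_1)^{-1}.
\]
The function $\chi$ equals $1$ near $S(L_1)$ and $0$ near $S(L_2)$. By the Cauchy--Pompeiu formula, $-\frac1\pi\int\bar\partial\chi\,(zI-L_i)^{-1}$ is therefore $I$ for $i=1$ and $0$ for $i=2$. Since
\[
\Syl\big((zI-L_2)^{-1}E(zI-L_1)^{-1}\big)=E(zI-L_1)^{-1}-(zI-L_2)^{-1}E,
\]
we conclude that $\Syl(Y)=E$.

On the support of $\nabla\chi$ we have $\sigma_1\ge g/e$ and $\sigma_2\ge g$. Also $|\bar\partial\chi|=|\nabla\chi|/2$. Hence
\[
\|\Syl^{-1}\|_{p\to p}\le\frac{e}{2\pi g^2}\int_\CC|\nabla\chi| .
\]
By Lemma \ref{lem:energy}, the right side is at most $6\tau\sqrt m/g$. This proves the claim when $\sqrt m\le\tau$. When $\tau<\sqrt m$, use instead $\int|\nabla\chi|\le4\pi a^2e/g$. Together with \eqref{eq:tau}, this gives the bound $2e^2(a/g)^2/g\le30\tau^2/g$.
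\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:sylv}, $\|\sin\Theta(\X_1,\W\X_1)\|_p\le\|\Syl^{-1}\|_{p\to p}\|\Delta A\|_p$. Lemmas \ref{lem:onesided} and \ref{lem:free} now give \eqref{eq:main}. The product formula for $F_\infty$ was verified at the start of the proof of Theorem \ref{thm:lower}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Be} C. Beattie. Galerkin eigenvector approximations. \emph{Math. Comp.}, 69:1409--1434, 2000.
\bibitem{BDK} R. Bhatia, C. Davis, and P. Koosis. An extremal problem in Fourier analysis with applications to operator theory. \emph{J. Funct. Anal.}, 82:138--150, 1989.
\bibitem{BDM} R. Bhatia, C. Davis, and A. McIntosh. Perturbation of spectral subspaces and solution of linear operator equations. \emph{Linear Algebra Appl.}, 52/53:45--67, 1983.
\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
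\bibitem{De83} J. W. Demmel. \emph{A Numerical Analyst's Jordan Canonical Form}. PhD thesis, University of California, Berkeley, 1983.
\bibitem{De86} J. W. Demmel. Computing stable eigendecompositions of matrices. \emph{Linear Algebra Appl.}, 79:163--193, 1986.
\bibitem{GO} M. Gu and M. L. Overton. An algorithm to compute $\mathrm{sep}_\lambda$. \emph{SIAM J. Matrix Anal. Appl.}, 28:348--359, 2006.
\bibitem{KK} M. Karow and D. Kressner. On a perturbation bound for invariant subspaces of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 35:599--618, 2014.
\bibitem{Li} J. E. Littlewood. On some conjectural inequalities, with applications to the theory of integral functions. \emph{J. London Math. Soc.}, 27:387--393, 1952.
\bibitem{LW} H. Lyu and R. Wang. Perturbation of invariant subspaces for ill-conditioned eigensystem. arXiv:2203.00068, 2022.
\bibitem{Mi} T. Mitchell. Fast computation of $\mathrm{sep}_\lambda$ via interpolation-based globality certificates. \emph{Electron. Trans. Numer. Anal.}, 58:402--431, 2023.
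\bibitem{Ne} O. Nevanlinna. Sylvester equations and polynomial separation of spectra. arXiv:1904.07549, 2019.
\bibitem{Ra} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Ro} M. Rosenblum. On the operator equation $BX-XA=Q$. \emph{Duke Math. J.}, 23:263--269, 1956.
\bibitem{Rota} G.-C. Rota. On models for linear operators. \emph{Comm. Pure Appl. Math.}, 13:469--472, 1960.
\bibitem{Si} B. Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.
\bibitem{St} G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Rev.}, 15:727--764, 1973.
\bibitem{SS} G. W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{Va} J. M. Varah. On the separation of two matrices. \emph{SIAM J. Numer. Anal.}, 16:216--222, 1979.
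\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:dyadic}}
Let $f=\sum_jf_j$ be a decomposition that attains $|f|_\circ$. The Cauchy--Schwarz inequality gives
\[
|f|_2\le\Big(\sum_{j=0}^J2^j\Big)^{1/2}|f|_\circ\le\sqrt{2N}\,|f|_\circ .
\]
The function $f_j$ is constant on squares of $4^j$ points. Hence $|f_j|_6\le2^{-2j/3}|f_j|_2$, and
\[
|f|_6\le\sum_j2^{-j/6}\cdot2^{-j/2}|f_j|_2\lesssim|f|_\circ .
\]

Now let $\operatorname{dist}(z,\Lambda)\ge1/4$. Counting grid points in annuli around $z$ gives $|\phi_z|_3\lesssim1$ and, for $s\ge1$,
\begin{equation}\label{eq:annuli}
\sum_{|\lambda-z|\le s}|z-\lambda|^{-2}\lesssim1+\log s,\qquad\sum_{|\lambda-z|\ge s}|z-\lambda|^{-4}\lesssim s^{-2}.
\end{equation}
The points with $|\lambda-z|>N$ contribute at most $1$ to $|\phi_z|_2^2$. So $|\phi_z|_2^2\lesssim1+J$.

Fix $1\le j\le J$, put $s=2^j$, and consider the dyadic squares of $s\times s$ points. Those that contain a point within $2s$ of $z$ lie within $4s$ of $z$. By \eqref{eq:annuli}, together they contribute $O(j)$ to $|\phi_z-E_j\phi_z|_2^2$. If $\lambda$ and $\lambda'$ lie in any one of the other squares, then
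\[
|\phi_z(\lambda)-\phi_z(\lambda')|=\frac{|\lambda-\lambda'|}{|z-\lambda|\,|z-\lambda'|}\lesssim\frac{s}{|z-\lambda|^2}.
\]
By \eqref{eq:annuli}, these squares together contribute $O(1)$. Therefore
\[
|\phi_z-E_j\phi_z|_2^2\lesssim j .
\]
The case $j=1$ is the bound on $W\phi_z$.

Finally, take $f_j=E_j(I-E_{j+1})\phi_z$ for $0\le j<J$, and $f_J=E_J\phi_z$. These functions sum to $\phi_z$, and $|f_j|_2^2\lesssim1+j$. Thus
\[
|\phi_z|_\circ^2\lesssim\sum_{j\ge0}2^{-j}(1+j)\lesssim1 ,
\]
which completes the proof. \qed

\end{document}
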